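# MINIMAX MEAN SQUARE ERROR FOR RADON–NIKODYM DERIVATIVES UNDER AN ARBITRARY KNOWN DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Independent copies of a pair of random measures $(\xi,\eta)$ on $[0,1]^p$ are observed, $\eta$ being obtained from $\xi$ through arbitrarily dependent marks with bounded conditional second moments. The derivative $d\mathrm E\eta/d\mathrm E\xi$ lies in a Hölder ball of any given order $\beta>0$. For every known law of $\xi$ with finite mean, and every finite measure used to integrate the square error, we determine the minimax risk up to constants depending only on $\beta$ and $p$. It is the integral of a squared local modulus defined by a capacity. The lower bound comes from a decomposition of Whitney type, which gives one prior that is least favourable, up to a constant, at all points at once. When the error is integrated against $\mathrm E\xi$, the rate $n^{-2\beta/(2\beta+p)}$ holds uniformly over the known designs whose total mass has $q$-th moment at most 1 if and only if $q\ge\max(2,1+2\beta/p)$. We also show that, in general, the law of $\xi$ must be known to attain the minimax risk.

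*AMS Subject Classification:* 62G05, 62C20, 60G57.

*Keywords:* Random measure; Minimax risk; Capacity; Whitney decomposition.

## 1 – Introduction

Regression functions, thinning probabilities and marking functions can all be written as $\varphi=\frac{d\mu}{d\nu}$, where $\mu$ and $\nu$ are the means of two random measures $\eta$ and $\xi$. Estimation in this form was developed by Ellis [6], Jacob, Oliveira [11, 12] and Bensaïd, Jacob [3]. Oliveira [16] proved that the histogram has mean square error of order $n^{-2/(p+2)}$, as in ordinary regression. He assumed differentiable intensities, fourth moments, and a condition **(M)** splitting the second moment measures into a diagonal part and a part with bounded density. He remarked that the generality of the setting seems to cost nothing. To decide whether this is so, one has to know the smallest error that a given random measure $\xi$ allows. We find it here, for every law of $\xi$ with finite mean.

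The question is already difficult for regression, where $\xi=\delta_X$. The rates of Stone [22] concern regular designs, and Gaïffas [9] treated designs on the line that degenerate at a point. When the error is integrated against a measure other than the design, Kpotufe, Martinet [15] (for classification) and Pathak, Ma, Wainwright [17] obtained rates for smoothness at most 1, over classes of designs described by masses of balls. Schmidt-Hieber, Zamolodtchikov [20] found local rates for Lipschitz functions on an interval under a doubling condition. Results for each individual design are available when the function class is an ellipsoid, see Pathak, Wainwright, Xiao [18]. For intersections of ellipsoids in Gaussian models they hold up to a logarithm, see Juditsky, Nemirovski [14]. Kernel estimators for dependent clusters with regular densities were studied by Shimizu [21]. We know of no result that gives the integrated risk, up to constants, for every design and every Hölder class, even in regression.

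Our main result, Theorem 3.1, states that the minimax risk in $L^2(m)$ is of order
$$\int\rho_n^2\,dm,\qquad \rho_n(s)=\sup\big\{f(s):\ \|f\|_\beta\le1,\ \operatorname{Cap}(f)\le 1/n\big\},$$
where Cap is a capacity attached to $\xi$. The constants depend neither on $n$, nor on the law of $\xi$, nor on $m$. No density, stationarity or second moment is required of $\xi$.

At a single point, the use of a modulus and of convex duality follows Ibragimov, Khas'minskii [10] and Donoho, Liu [5]. The new difficulty is to make all the points hard to estimate simultaneously. For $\beta>1$, the worst perturbation at $s$ may have to extend far beyond the natural bandwidth, and its form depends on how close the design lies to the zero set of a smooth function. Theorem 2.2 shows that these perturbations can always be replaced by a family with bounded overlap. Describing a class of functions by convex sets of Taylor polynomials comes from Fefferman [8]. Following the approximating ellipsoids across scales is an idea of Carruth, Frei-Pearson, Israel, Klartag [4]. We use these ideas, but none of their theorems.

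There are three restrictions. The order $\beta$ is given. The measure $\eta$ is controlled by $\xi$, through **(A2)** below, which leaves out the reduction of density estimation used in [6]. Finally, the optimal estimator uses the law of $\xi$. Theorem 3.3 shows that this cannot be avoided in general, and Corollary 3.2 gives a case where it can. Explicit rates are derived in Section 4.

## 2 – Auxiliary results

Let $B=[0,1]^p$ and let $\lambda$ be the Lebesgue measure on $B$. We use the maximum norm on $\mathbb R^p$ and put $I(s,r)=\{x:|x-s|\le r\}$. Write $\beta=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. For $f:\mathbb R^p\to\mathbb R$ of class $C^k$, set
$$\|f\|_\beta=\max\Big\{\max_{|\kappa|\le k}\sup|\partial^\kappa f|,\ \max_{|\kappa|=k}\sup_{x\ne y}\frac{|\partial^\kappa f(x)-\partial^\kappa f(y)|}{|x-y|^\alpha}\Big\},$$
where $|\kappa|$ is the order of the multi-index $\kappa$, and let $\mathcal H=\{f:\|f\|_\beta\le1\}$. Unless stated otherwise, constants are positive and depend only on $\beta$ and $p$.

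The *design* is the law $P$ of a random measure $\xi\ge0$ on $B$ whose mean $\nu$ is finite. The random measure $\eta$ may be signed. For a measurable function $w(\xi,x)$ we write $\xi(w)=\int w(\xi,x)\,\xi(dx)$ and $\eta(w)=\int w(\xi,x)\,\eta(dx)$. The Campbell measure $\Lambda$, on the space of pairs $(\xi,x)$, is the finite measure given by $\int w\,d\Lambda=\mathrm E\,\xi(w)$. On this space we fix a sub-$\sigma$-field $\mathcal G$ for which $x$ is measurable.

A law of $(\xi,\eta)$, together with a function $\varphi$, is *admissible* if

- **(A1)** $\xi$ has law $P$ and $\varphi\in\mathcal H$;
- **(A2)** $\mathrm E\big[\,|\eta|(w)^2\mid\xi\,\big]\le\xi(w)^2$ for every measurable $w\ge0$;
- **(A3)** $\mathrm E\,\eta(w)=\mathrm E\,\xi(w\varphi)$ for every bounded $\mathcal G$-measurable $w$.

By Minkowski's inequality, **(A2)** holds if $\eta(dx)=Y(x)\,\xi(dx)$ with $\mathrm E[Y(x)^2\mid\xi]\le1$, whatever the dependence between the marks $Y(x)$. It implies $\mathrm E[|\eta|(w)\mid\xi]\le\xi(w)$, so **(A3)** extends to $\Lambda$-integrable $w$. Two choices of $\mathcal G$ are of particular interest.

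- *Marginal model:* $\mathcal G$ is generated by $x$. Then **(A3)** says only that $\varphi$ is a version of $\frac{d\mu}{d\nu}$, with $\mu=\mathrm E\eta$. This is the setting of [16], and it includes general marked point processes.
- *Conditional model:* $\mathcal G$ is the whole $\sigma$-field. Then **(A3)** says that $\mathrm E[\eta\mid\xi]=\varphi\,\xi$. The regression, thinning, cluster and Markovian shift examples of [16] have this property.

Given $n$ independent copies $(\xi_i,\eta_i)$ and a finite measure $m$ on $B$, the minimax risk is
$$R_n(P,m)=\inf_{\widehat\varphi}\ \sup\ \mathrm E\int(\widehat\varphi-\varphi)^2\,dm ,$$
the supremum being over all admissible laws and functions. A Dirac measure $m$ gives the pointwise risk.

For a variable $Z=Z(\xi)$ with values in $[0,1]$, let $UZ$ be its conditional expectation given $\mathcal G$ under $\Lambda$. In the marginal model, $UZ(x)$ is the Palm expectation of $Z$ at $x$. For $\mathcal G$-measurable $f$ with $|f|\le1$, define
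$$\operatorname{Cap}(f)=\inf\big\{\mathrm EZ^2:\ 0\le Z\le1,\ \ UZ\ge|f|\ \ \Lambda\text{-a.e.}\big\}.$$
This is an $L^2$ capacity in the manner of Adams, Hedberg [1], with the added constraint $Z\le1$. Put
$$\mathcal F_n=\{f\in\mathcal H:\operatorname{Cap}(f)\le1/n\},\qquad \rho_n(s)=\sup_{f\in\mathcal F_n}f(s).$$
Constant functions show that $\rho_n\ge n^{-1/2}$. As $\mathcal H$ is equicontinuous, $\rho_n$ is continuous.

**Lemma 2.1.** *The infimum defining* Cap *is attained, and*
$$\mathcal K_n=\{g\in L^2(\Lambda,\mathcal G):\ |g|\le1,\ \operatorname{Cap}(g)\le1/n\}$$
*is convex and weakly compact. If $f$ is a Borel function on $B$ with $|f|\le1$, and $w\ge0$ is $\mathcal G$-measurable with $0<\mathrm E\,\xi(w)^2<\infty$, then*
$$\frac{\big(\int|f|\,w\,d\Lambda\big)^2}{\mathrm E\,\xi(w)^2}\ \le\ \operatorname{Cap}(f)\ \le\ \mathrm E\,\|f\|^2_{L^\infty(\xi)} .\tag{1}$$
*In the conditional model the second inequality is an equality.*

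**Proof:** Suppose $g_i\to g$ in $L^2(\Lambda,\mathcal G)$ and $|g_i|\le UZ_i$, with $0\le Z_i\le1$. Along a subsequence, $Z_i$ converges weakly in $L^2(P)$ to some $Z$ with $0\le Z\le 1$ and $\mathrm EZ^2\le\liminf\mathrm EZ_i^2$. As the $Z_i$ are bounded, $\mathrm E[Z_iV]\to\mathrm E[ZV]$ for every integrable $V(\xi)$. Taking $V=\xi(\mathbb 1_G)$, $G\in\mathcal G$, gives $|g|\le UZ$. So the infimum is attained and $\mathcal K_n$ is closed. It is bounded, and convex because $U$ is linear, hence weakly compact.

If $UZ\ge|f|$, then $\int|f|w\,d\Lambda\le\mathrm E[Z\,\xi(w)]$, and the Cauchy–Schwarz inequality gives the first bound in (1). The variable $Z=\|f\|_{L^\infty(\xi)}$ is the smallest one with $Z\ge|f|$ $\Lambda$-a.e. It satisfies $UZ\ge|f|$, and $U$ is the identity in the conditional model. ∎

The next theorem is what allows us to pass from one point to all of them. For a cube $Q$, we denote by $tQ$ the closed concentric cube with side $t$ times as long.

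**Theorem 2.2.** *Let $\mathcal F\subset\mathcal H$ be nonempty and convex, and suppose that $f\in\mathcal F$, $g\in\mathcal H$ and $|g|\le|f|$ imply $g\in\mathcal F$. Put $\rho(s)=\sup_{f\in\mathcal F}f(s)$. There is an at most countable family of functions $f_j\in\mathcal F$ and of dyadic cubes $Q_j$, with sides $r_j\le1$, such that*

- **(i)** *$f_j$ is supported in $2Q_j$ and $|f_j|\le Cr_j^\beta$;*
- **(ii)** *each point belongs to $3Q_j$ for at most $N$ indices $j$;*
- **(iii)** *$\max_j|f_j(s)|\ge c\,\rho(s)$ for every $s\in\mathbb R^p$, an empty maximum being $0$.*

*The constants $c$, $C$, $N$ depend only on $\beta$ and $p$.*

**Proof:** The set $\mathcal F$ is symmetric. Let $\mathcal X$ be its linear span, normed by the gauge $\|\cdot\|$ of $\mathcal F$. Then $\|f\|_\beta\le\|f\|$, and $\|f\|<1$ implies $f\in\mathcal F$. Let $D$ be the number of multi-indices of order at most $k$, and introduce the seminorms
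$$|f|_{x,r}=\Big(\sum_{|\kappa|\le k}r^{2(|\kappa|-\beta)}\,|\partial^\kappa f(x)|^2\Big)^{1/2}.$$
The definition and Taylor's formula give, for some $C_0\ge1$,
$$2^\alpha|f|_{x,r}\le|f|_{x,r/2}\le2^\beta|f|_{x,r},\qquad |f|_{y,r}\le C_0\big(|f|_{x,r}+\|f\|\big)\ \text{ if }|x-y|\le2r.\tag{2}$$
For a half-open dyadic cube $Q$ with centre $x_Q$ and side $r\le1$, we write $|f|_Q=|f|_{x_Q,r}$.

*Step 1: a basis for each cube.* The quotient of $\mathcal X$ by the kernel of $|\cdot|_Q$ is a normed space of dimension $d\le D$. By John's theorem [13], it carries a Euclidean norm lying between the quotient norm and $\sqrt D$ times that norm. Choose a basis $u_1,\dots,u_d$ that is orthonormal for this Euclidean norm and orthogonal for $|\cdot|_Q$. Lift $u_i/2$ to a function $e_{Q,i}$ with $\|e_{Q,i}\|<1$, so that $e_{Q,i}\in\mathcal F$.

Put $a_i(Q)=|e_{Q,i}|_Q$, numbered in nonincreasing order, and $a_i(Q)=0$ for $d<i\le D$. Modulo the kernel, each $f\in\mathcal X$ equals $\sum_i c_{Q,i}(f)\,e_{Q,i}$, where
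$$\sum_ic_{Q,i}(f)^2\le4D\,\|f\|^2,\qquad |f|_Q^2=\sum_ia_i(Q)^2\,c_{Q,i}(f)^2 .\tag{3}$$

*Step 2: large values of $a_i$ grow geometrically.* For $i\le D$, let
$$b_i(x,r)=\sup_{V\subset\mathcal X,\ \dim V=i}\ \ \inf_{f\in V,\ \|f\|=1}|f|_{x,r},$$
an empty supremum being $0$. We have
$$a_i(Q)/\sqrt D\ \le\ b_i(x_Q,r)\ \le\ 2\sqrt D\,a_i(Q).$$
For the first inequality, take for $V$ the span of $e_{Q,1},\dots,e_{Q,i}$. For the second, note that any $V$ of dimension $i$ contains a unit vector whose coefficients of index less than $i$ vanish, and use (3).

Put $A=4\sqrt D\,C_0$. If $s\in3Q$, the second part of (2) shows that each of $b_i(s,r)$ and $b_i(x_Q,r)$ is at most $C_0$ times the other plus $C_0$. Therefore
$$s\in3Q,\quad a_i(Q)\ge A\quad\Longrightarrow\quad a_i(Q)/A\le b_i(s,r)\le A\,a_i(Q).$$
The first part of (2) gives $b_i(s,r/2)\ge2^\alpha b_i(s,r)$. At most $4^p$ cubes of a given side satisfy $s\in3Q$. Summing a geometric series for each $i$, we find, for all $s$ and all $T\ge A$,
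$$\sum_{(Q,i):\ s\in3Q,\ a_i(Q)\ge T}\frac1{a_i(Q)}\ \le\ \frac{C_1}T,\qquad C_1=\frac{4^pDA^2}{1-2^{-\alpha}} .\tag{4}$$

*Step 3: expansion of $f(s)$.* Fix $s$ and $f\in\mathcal F$, and let $Q^l$ be the dyadic cube of side $2^{-l}$ that contains $s$. Define $g_0=f$ and
$$g_{l+1}=g_l-\sum_{i:\ a_i(Q^l)\ge A}c_{Q^l,i}(g_l)\,e_{Q^l,i},\qquad L_l=\max\{1,\|g_0\|,\dots,\|g_l\|\}.$$
By (3), $|g_{l+1}|_{Q^l}\le2\sqrt D\,A\,\|g_l\|$. Using (2) to pass to the next cube, and $|g_0|_{Q^0}\le\sqrt D$ for the first one, we obtain
$$|g_l|_{Q^l}\le C_2L_l\quad(l\ge0),\qquad C_2=2^\beta C_0\,(2\sqrt D\,A+1).$$
The identity in (3) now bounds the coefficients being subtracted:
$$|c_{Q^l,i}(g_l)|\le C_2L_l/a_i(Q^l).$$
It follows that
$$L_{l+1}\le L_l\Big(1+C_2\sum_{i:\ a_i(Q^l)\ge A}\frac1{a_i(Q^l)}\Big).$$
By (4), $L_l\le L:=\exp(C_1C_2/A)$ for every $l$. Using (2) again, $|g_l(s)|\le2^{-l\beta}C_0(C_2+1)L\to0$. The sum defining $g_l$ telescopes, so
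$$|f(s)|\ \le\ C_2L\sum_{(l,i):\ a_i(Q^l)\ge A}\frac{|e_{Q^l,i}(s)|}{a_i(Q^l)} .\tag{5}$$

*Step 4: selection.* Put $T=\max(A,2C_1C_2L)$, and call a pair $(Q,i)$ *critical* if $A\le a_i(Q)\le T$. This notion depends neither on $s$ nor on $f$. As $|e_{Q,i}(s)|\le\rho(s)$, (4) shows that the pairs that are not critical contribute at most $\rho(s)/2$ to (5). Taking the supremum over $f$ and using (4) once more,
$$\frac{\rho(s)}2\ \le\ \frac{C_1C_2L}{A}\ \max\big\{|e_{Q,i}(s)|:\ (Q,i)\text{ critical},\ s\in Q\big\}.\tag{6}$$
Also by (4), at most $TC_1/A$ critical pairs satisfy $s\in3Q$.

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to 1 on $I(0,1/2)$ and supported in $I(0,1)$. Let $(Q,i)$ be critical, with $Q$ of side $r$. By (2), the function $y\mapsto r^{-\beta}e_{Q,i}(x_Q+ry)$ has Hölder norm at most $C_0(T+1)$ on $I(0,2)$. Multiply it by $\chi$ and scale back. As $r\le1$, the function
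$$\tilde e_{Q,i}=\chi\big((\cdot-x_Q)/r\big)\,e_{Q,i}$$
satisfies $\|\tilde e_{Q,i}\|_\beta\le C_3$ and $|\tilde e_{Q,i}|\le C_3r^\beta$, for some $C_3\ge1$. Thus $\tilde e_{Q,i}/C_3$ belongs to $\mathcal H$ and is dominated by $|e_{Q,i}|$, so it belongs to $\mathcal F$. These functions, indexed by the critical pairs, satisfy (i) and (ii). As $\tilde e_{Q,i}=e_{Q,i}$ on $Q$, (iii) follows from (6). ∎

By a *bump of radius $r\le1$ at $s$* we shall mean $c\,r^\beta\chi((\cdot-s)/r)$, with $c$ small enough for it to belong to $\mathcal H$.

## 3 – The minimax error

**Theorem 3.1.** *Let $P$ be any design with finite mean, and let $\mathcal G$, $\beta>0$ and $n\ge1$ be given.*

**(a)** *There is an estimator $\widehat\varphi_n$, depending on $P$, $\mathcal G$ and $\beta$, such that, under* **(A1)–(A3)**,
$$\mathrm E\big(\widehat\varphi_n(s)-\varphi(s)\big)^2\le49\,\rho_n^2(s)\qquad\text{for every }s\in B.$$

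**(b)** *There is a finite family of admissible laws, with functions $\varphi_\theta$, $\theta\in\Theta$, and with $0\le\eta\le\xi$, such that every estimator $\widehat\varphi$ satisfies*
$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\mathrm E_\theta\big(\widehat\varphi(s)-\varphi_\theta(s)\big)^2\ge c\,\rho_n^2(s)\qquad\text{for every }s\in B.$$
*If $\xi$ is a point process, the marks may be taken in $\{0,1\}$.*

*Consequently, for every finite measure $m$ on $B$,*
$$c\int\rho_n^2\,dm\ \le\ R_n(P,m)\ \le\ 49\int\rho_n^2\,dm ,\tag{7}$$
*where $c>0$ depends only on $\beta$ and $p$.*

**Proof:** (a) Fix $s\in B$ and write $\rho=\rho_n(s)$. Consider
$$\Phi(f,g;w)=f(s)-\int w\,(f-g)\,d\Lambda,\qquad f\in\mathcal H|_B,\quad g\in\mathcal K_n,\quad w\in L^2(\Lambda,\mathcal G).$$
The set $\mathcal H|_B\times\mathcal K_n$ is convex, and compact for the product of the uniform and weak topologies. The function $\Phi$ is affine and continuous in $(f,g)$, and affine in $w$. Under these conditions, Fan's minimax theorem [7] gives $\inf_w\max_{f,g}\Phi=\max_{f,g}\inf_w\Phi$. The last infimum is $-\infty$ unless $f=g$ a.e., so the common value is $\rho$. Hence there is $w$ such that the nonnegative numbers
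$$b=\sup_{f\in\mathcal H}\Big|f(s)-\int wf\,d\Lambda\Big|,\qquad v=\sup_{g\in\mathcal K_n}\int wg\,d\Lambda$$
satisfy $b+v\le2\rho$. Put $V=\xi(|w|)$. The choice $g=\operatorname{sign}(w)\,UZ$ shows that
$$\mathrm E[ZV]\le v\qquad\text{whenever }0\le Z\le1,\ \mathrm EZ^2\le1/n.\tag{8}$$

Let $\tau=2n\rho$ and $Z_0=\min(1,V/\tau)$, so that $V\ge\tau Z_0$. If $n\mathrm EZ_0^2>1$, then $Z=Z_0/(n\mathrm EZ_0^2)^{1/2}$ would give $\mathrm E[ZV]>\tau/n\ge v$, contradicting (8). So (8) applies to $Z_0$, and yields
$$\mathrm E\big[V\,\mathbb 1_{\{V>\tau\}}\big]\le v,\qquad \mathrm E\big[V^2\,\mathbb 1_{\{V\le\tau\}}\big]\le\tau v .$$
Define
$$S_n(s)=\frac1n\sum_{i=1}^n\eta_i(w)\ \mathbb 1_{\{\xi_i(|w|)\le\tau\}} .$$
By **(A2)** and **(A3)**, its bias is at most $b+v\le2\rho$ in absolute value, and its variance is at most $\tau v/n\le4\rho^2$. Its mean square error is thus at most $8\rho^2$.

Now partition $B$ into finitely many cells on which every function of $\mathcal H$ oscillates by at most $n^{-1/2}$. Choose a point $s'$ in each cell and let $\widehat\varphi_n=S_n(s')$ on that cell. For $s$ in the cell, $\rho_n(s')\le\rho_n(s)+n^{-1/2}\le2\rho_n(s)$. The root mean square error at $s$ is therefore at most $(2\sqrt8+1)\rho_n(s)\le7\rho_n(s)$.

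(b) Apply Theorem 2.2 to $\mathcal F_n$. As $\rho_n$ is positive and continuous and $B$ is compact, finitely many functions $f_1,\dots,f_J$ suffice to have (iii) on $B$, with a smaller constant. Choose $Z_j$ with $0\le Z_j\le1$, $\mathrm EZ_j^2\le1/n$, and a version of $UZ_j$ that is at least $|f_j|$ everywhere. Put $\psi_j=f_j/UZ_j$, with $0/0=0$. These functions are $\mathcal G$-measurable, and $\sum_j|\psi_j|\le N$ by (i) and (ii).

Let $\Theta=\{-1,1\}^J$. Given $\theta$ and $\xi$, draw independent signs $\varepsilon_j$ with means $\theta_jZ_j(\xi)/4$, and set
$$\eta(dx)=Y(x)\,\xi(dx),\qquad Y(x)=\frac12+\frac1{2N}\sum_j\varepsilon_j\,\psi_j(\xi,x).$$
Then $0\le Y\le1$, so **(A2)** holds. For bounded $\mathcal G$-measurable $w$,
$$\mathrm E[Z_j\,\xi(\psi_jw)]=\int UZ_j\,\psi_j\,w\,d\Lambda=\int f_j\,w\,d\Lambda .$$
So **(A3)** holds with
$$\varphi_\theta=\frac12+\frac1{8N}\sum_j\theta_jf_j .$$
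At most $2N$ of the supports meet a given pair of points. Hence $\|\varphi_\theta-\frac12\|_\beta\le\frac14$, and **(A1)** holds too.

We may suppose that the estimator also sees the signs $\varepsilon_j$ of every replicate. Fix $s$, and choose $j$ with $|f_j(s)|\ge c\rho_n(s)$. Let $\theta'$ differ from $\theta$ only in coordinate $j$. The Kullback divergence between signs with means $a$ and $-a$ is $a\log\frac{1+a}{1-a}\le\frac83a^2$, for $|a|\le\frac14$. The divergence between the two laws of the sample is thus at most $n\mathrm EZ_j^2/6\le1/6$. By Pinsker's inequality, their total variation distance is at most $1/2$. Integrating against the minimum of the two laws,
$$\mathrm E_\theta\big(\widehat\varphi(s)-\varphi_\theta(s)\big)^2+\mathrm E_{\theta'}\big(\widehat\varphi(s)-\varphi_{\theta'}(s)\big)^2\ \ge\ \frac14\big(\varphi_\theta(s)-\varphi_{\theta'}(s)\big)^2=\frac{f_j(s)^2}{64N^2}.$$
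Averaging over $\theta$, as in Assouad [2], gives the inequality in (b).

If $\xi$ is a point process, we may further keep each point $x$ with probability $Y(x)$ and take for $\eta$ the points kept. This preserves **(A1)–(A3)** and is a randomization not depending on $\theta$, so the bound still holds. Finally, (7) follows by integrating (a) and (b). ∎

Neither the estimator nor the prior depends on $m$. For $\beta\le1$, the modulus can be read from the capacities of balls.

**Corollary 3.2.** *Suppose $\beta\le1$, and put*
$$r_n(s)=\sup\big\{r\le1:\ n\operatorname{Cap}(r^\beta\mathbb 1_{I(s,r)})\le1\big\}.$$
*Then $r_n^\beta\le\rho_n\le2r_n^\beta$. In the conditional model, the inequality defining $r_n(s)$ reads*
$$n\,r^{2\beta}\,\mathrm P\big(\xi(I(s,r))>0\big)\le1,$$
*and an estimator that does not depend on $P$ has mean square error at most $C\rho_n^2(s)$, for every design and every $s\in B$.*

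**Proof:** If $r<r_n(s)$, then $(r^\beta-|\cdot-s|^\beta)_+\in\mathcal F_n$. Conversely, if $f\in\mathcal F_n$ and $f(s)=2r^\beta$, then $f\ge r^\beta$ on $I(s,r)$, so $r\le r_n(s)$. The expression in the conditional model comes from Lemma 2.1.

Let $H(r)$ be the number of $i$ with $\xi_i(I(s,r))>0$, and let $\hat r$ be the smallest $r\in\{1,\frac12,\frac14,\dots\}$ with $H(r)\,r^{2\beta}\ge1$. Estimate $\varphi(s)$ by the average of the $H(\hat r)$ quotients $\eta_i(I(s,\hat r))/\xi_i(I(s,\hat r))$. If there is no such $r$, put $\hat r=1$ and estimate by 0. Given $\xi_1,\dots,\xi_n$, the quotients are independent, have second moments at most 1, and have means within $\hat r^\beta$ of $\varphi(s)$. So the mean square error is at most $2\,\mathrm E\hat r^{2\beta}$.

Write $u=(2r_n(s))^{2\beta}$, and let $r$ be the smallest integer power of 2 with $r^{2\beta}\ge2u$. If $r\ge1$, then $\hat r^{2\beta}\le r^{2\beta}\le Cu$. Otherwise, the binomial variable $H(r)$ has mean at least $1/u$, and Chebyshev's inequality gives
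$$\mathrm P(\hat r>r)\le\mathrm P\big(H(r)<1/(2u)\big)\le4u.$$
In both cases $\mathrm E\hat r^{2\beta}\le Cu$. ∎

In the marginal model no such estimator exists. The proof hides the design in a very fine random set, a device in the spirit of Robins, Ritov [19].

**Theorem 3.3.** *Consider the marginal model, with any $\beta>0$. For each $n$ there is a finite family of designs, all with $\xi(B)=1$ and $R_n(P,\lambda)\le C/n$, such that any single estimator has maximal $L^2(\lambda)$ risk at least $c\,n^{-2\beta/(2\beta+p)}$ under one of them.*

**Proof:** Divide $B$ into $J\ge2$ equal cubes on which the functions of $\mathcal H$ oscillate by at most $n^{-1/2}$. Subdivide these into a total of $K$ equal small cubes, and cut each small cube into two halves. Let $G$ be a set formed by exactly one half of each small cube. Under $P_G$ there are two equally likely cases:

- $\xi=J^{-1}\sum_{j=1}^J\delta_{X_j}$, with the $X_j$ independent and uniform on $B$;
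- $\xi=\delta_X$, with $X$ uniform on $B\setminus G$.

Thus $\nu=(\frac12+\mathbb 1_{B\setminus G})\lambda$. For one of the $J$ cubes $Q$, the function $w=\mathbb 1_{G\cap Q}$ has $\nu(w)=1/(4J)$ and $\mathrm E\,\xi(w)^2\le J^{-2}$. By (1), $\inf_Q|f|\le4n^{-1/2}$ for every $f\in\mathcal F_n$. So $\rho_n\le5n^{-1/2}$ on $B$, and $R_n(P_G,\lambda)\le C/n$.

Let $\|f\|_\beta\le1/8$, and give the points conditionally independent marks in $\{0,1\}$. In the first case, their mean is $\frac12+f$ on $G$ and $\frac12-f$ outside $G$. In the second case, it is $\frac12+2f$. The density of $\mu$ is then $\frac12(\frac12+f)$ on $G$, and $\frac12(\frac12-f)+\frac12+2f=\frac32(\frac12+f)$ outside $G$. So this law is admissible, with $\varphi=\frac12+f$.

Draw $G$ uniformly at random. The small cubes of the observed points are independent and uniform, whatever $G$ is. They are all distinct with probability at least $1-(nJ)^2/K$. The law of the sample is therefore within $(nJ)^2/K$, in total variation, of the law obtained by drawing $G$ afresh for each point.

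Under the latter law, replicates of the first kind have independent fair marks and carry no information on $f$. Those of the second kind form a binary regression sample, of size at most $n$, with uniform design and mean $\frac12+2f$. For $\xi=\delta_X$ with $X$ uniform, (1) and a bump give $\rho_n\ge c\,n^{-\beta/(2\beta+p)}$. The functions in Theorem 3.1(b) have the form $\frac12+2f$ with $\|f\|_\beta\le1/8$. So the maximal risk in this experiment is at least $c\,n^{-2\beta/(2\beta+p)}$. As estimators may be truncated to $[0,1]$, it remains only to take $K$ large. ∎

In particular, histograms and kernel estimators built without reference to $P$ can miss the minimax risk by a power of $n$, however their bandwidths are chosen from the data.

## 4 – The convergence rates

We first return to the assumption of [16]. Of condition **(M)** we need only that
$$\mathrm E(\xi\otimes\xi)=\gamma_1\,\nu\otimes\nu+\gamma_2\,\nu^*,$$
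with $\gamma_1$ and $\gamma_2$ bounded, $\nu^*$ being the image of $\nu$ on the diagonal. This gives, for some $M\ge1$,
$$\mathrm E\,\xi(w)^2\le M\,\nu(w^2)\qquad\text{for every Borel }w\ge0\text{ on }B.\tag{9}$$

**Theorem 4.1.** *Let $\xi$ be a point process satisfying (9), with any finite mean $\nu$, and let $\mathcal G$ and $\beta>0$ be arbitrary. Put*
$$\rho_n^\nu(s)=\sup\{f(s):f\in\mathcal H,\ n\,\nu(f^2)\le1\},\qquad h_n(s)=\sup\{r\le1:\ n\,r^{2\beta}\,\nu(I(s,r))\le1\}.$$
*Then $\rho_n^\nu\le\rho_n\le\sqrt M\,\rho_n^\nu$, and*
$$c\int h_n^{2\beta}\,d\nu\ \le\ R_n(P,\nu)\ \le\ CM\int h_n^{2\beta}\,d\nu .$$

**Proof:** For a point process, $\|f\|^2_{L^\infty(\xi)}\le\xi(f^2)$. So (1), with $w=|f|$, gives $\nu(f^2)/M\le\operatorname{Cap}(f)\le\nu(f^2)$. This proves the first claim. Bumps give $\rho_n^\nu\ge c\,h_n^\beta$, and the lower bound follows from (7).

For the upper bound, we first show that
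$$h_n(s)\le\tfrac12\quad\Longrightarrow\quad\int_{I(s,4h_n(s))}h_n^{2\beta}\,d\nu\ \ge\ \frac{4^{-2\beta}}n .\tag{10}$$
Start from $s_0=s$. As long as it is possible, choose $s_{i+1}\in I(s_i,2h_n(s_i))$ with $h_n(s_{i+1})<h_n(s_i)/2$. The process stops, because $h_n$ is bounded away from 0. Let $s'$ be the last point and $h=h_n(s')$. The cube $I(s',2h)$ lies in $I(s,4h_n(s))$, has mass greater than $1/(n(2h)^{2\beta})$, and $h_n\ge h/2$ on it. This proves (10).

Now take the family of Theorem 2.2 for $\mathcal F_n$. We claim that
$$\nu(f_j^2)\le CM\int_{3Q_j}h_n^{2\beta}\,d\nu .$$
If $h_n>r_j/8$ on $2Q_j$, this follows from (i). Otherwise it follows from $\nu(f_j^2)\le M/n$ and (10), applied at a point of $2Q_j$ where $h_n\le r_j/8$. Summing over $j$ and using (ii), (iii) and (7) completes the proof. ∎

For $\xi=\delta_X$, (9) holds with $M=1$. So (7) gives the minimax risk of ordinary regression for every design $\nu$, every target measure $m$ and every $\beta$. It also confirms the remark in [16]: under **(M)**, a point process with arbitrarily dependent marks is, up to constants, exactly as hard as regression with the same intensity.

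Without **(M)**, the classical rate is guaranteed by a single moment of the total mass.

**Theorem 4.2.** *In the marginal model, let $q\ge1$, and let $\mathcal P_q$ be the set of designs with $\mathrm E\,\xi(B)^q\le1$. Then, $\nu$ being the mean under $P$,*
$$\sup_{P\in\mathcal P_q}R_n(P,\nu)=O\big(n^{-2\beta/(2\beta+p)}\big)\qquad\text{if and only if}\qquad q\ge\max\Big(2,\ 1+\frac{2\beta}p\Big).$$

**Proof:** Here constants may also depend on $q$. Suppose the condition on $q$ holds, and put $h=n^{-1/(2\beta+p)}$. Take the family of Theorem 2.2 for $\mathcal F_n$, keeping only the indices for which $2Q_j$ meets $B$. Let $v_j=\nu(f_j^2)$ and $V_j=\xi(2Q_j)$. By (ii),
$$\sum_jr_j^p\le C,\qquad \sum_j\mathrm EV_j^q\le N^q.$$
By (iii) and (7), it suffices to show that $\sum_jv_j\le Ch^{2\beta}$. The indices with $r_j<h$ contribute at most $Ch^{2\beta}$, by (i) and (ii).

For the others, we apply (1) with $w=|f_j|$, then the Cauchy–Schwarz inequality, and then Hölder's inequality for the measure $\xi(f_j^2)\,dP$:
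$$n\,v_j^2\ \le\ \mathrm E\,\xi(|f_j|)^2\ \le\ \mathrm E\big[\xi(f_j^2)\,V_j\big]\ \le\ v_j^{\frac{q-2}{q-1}}\,\big(Cr_j^{2\beta}\,\mathrm EV_j^q\big)^{\frac1{q-1}} .$$
Thus $v_j\le C\,n^{-(q-1)/q}\,(r_j^{2\beta}\,\mathrm EV_j^q)^{1/q}$. As $2\beta/(q-1)\le p$,
$$\sum_{r_j\ge h}r_j^{2\beta/(q-1)}\le C\,h^{2\beta/(q-1)-p}.$$
Another application of Hölder's inequality gives
$$\sum_{r_j\ge h}v_j\le C\,(nh^p)^{-(q-1)/q}\,h^{2\beta/q}=C\,h^{2\beta}.$$

Conversely, suppose $q<1+2\beta/p$. Let $\xi=n^{1/q}\delta_0$ with probability $1/n$, and $\xi=0$ otherwise. By (1), $\rho_n=1$. So $R_n(P,\nu)\ge c\,n^{-(1-1/q)}$, and $1-1/q<2\beta/(2\beta+p)$.

There remains the case $1<q<2$. For $n\ge2$, put
$$t=1-1/q,\qquad r=n^{-t/(\beta+pt)},\qquad \pi=r^{\beta/t},$$
so that $\pi r^p=1/n$. Let $\xi=W\delta_X$, where $X$ is uniform on $B$ and $W$ is independent of $X$, equal to $\frac12\pi^{-1/q}$ with probability $\pi$ and to $\frac12$ otherwise. Then $\mathrm EW^q\le1$ and $\frac12\le\mathrm EW\le1$. The indicator $Z$ of $\{W>\frac12,\ X\in I(s,r/2)\}$ satisfies $\mathrm EZ^2\le1/n$, and $UZ\ge\pi^t/2=r^\beta/2$ on $B\cap I(s,r/2)$. A bump gives $\rho_n(s)\ge c\,r^\beta$, whence
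$$R_n(P,\nu)\ge c\,n^{-2\beta/(\beta/t+p)}.$$
As $1/t>2$, this is slower than the classical rate. ∎

For $\beta=1$ and a known design, the integrated rate $n^{-2/(p+2)}$ is thus guaranteed by three moments of $\xi(B)$ on the line and by two in higher dimensions. Neither order can be lowered.

We close with some examples. They use the inequality
$$|f(s)|\le C\Big(r^{-p}\int_{B\cap I(s,r)}|f|\,d\lambda+r^\beta\Big),\qquad f\in\mathcal H,\ s\in B,\ r\le1,\tag{11}$$
which follows from Taylor's formula and the equivalence of norms on polynomials of degree at most $k$.

**1.** *Designs of dimension $d$.* Let $0\le d\le p$. Suppose that $\nu$ dominates a positive multiple of $\lambda$ and that, uniformly in $s\in B$,
$$\mathrm E\,\xi(I(s,r))^2=O(r^{p+d}),\qquad \mathrm P\big(\xi(I(s,r))>0\big)=O(r^{p-d}).$$
By (1), with $w=\mathbb 1_{I(s,r)}$, and (11), $\rho_n=O\big((nr^{p-d})^{-1/2}+r^\beta\big)$. A bump of radius $r$ has capacity $O(r^{2\beta+p-d})$. So, in both models,
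$$\rho_n^2\asymp n^{-2\beta/(2\beta+p-d)}\quad\text{on }B.$$
A point process satisfying **(M)**, with intensity bounded above and away from zero, has $d=0$. The order found in [16] is therefore the minimax one for $\beta=1$.

**2.** *The two models may differ.* Let $\xi$ be $\lambda$ or $\delta_X$ with equal probabilities, $X$ being uniform. In the conditional model, $\operatorname{Cap}(f)\ge\frac12\sup_Bf^2$ for $f\in\mathcal H$, so $\rho_n^2\asymp1/n$ on $B$. In the marginal model, take $Z=|f(X)|$ when $\xi=\delta_X$ and $Z=0$ otherwise. This gives $\operatorname{Cap}(f/2)\le\lambda(f^2)/2$, while (1) gives $\operatorname{Cap}(f)\ge\lambda(f^2)$. Hence $\rho_n^2\asymp n^{-2\beta/(2\beta+p)}$.

**3.** *For $\beta>1$, masses of balls do not give the rate.* Take $p=\beta=2$ and $0\le2u\le t\le1$. Let $\xi=\delta_X$, with $X$ uniform on the horizontal segments of $B$ at heights $0$ and $u$. With $r=\min\{1,(nu^2)^{-1/3}\}$ we have, uniformly in $x\in[0,1]$, $u$ and $t$,
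$$\rho_n(x,t)\ \asymp\ n^{-2/5}+t^2+t\,r .$$

For the lower bound, bumps of radii $n^{-1/5}$ and $t/4$ give the first two terms. The third matters only if $r\ge t$. It is then given by
$$f(x',y)=c\,r\,y\ \chi\Big(\frac{x'-x}{2r},\frac y{2r}\Big),$$
for which $\nu(f^2)\le Cc^2r^3u^2\le1/n$ when $c$ is small.

For the upper bound, let $f\in\mathcal F_n$. Inequality (11), in dimension one, gives $|f(x,0)|\le Cn^{-2/5}$. Put $g=|\partial_yf(x,0)|\le1$. If $g>2u$, then $|f(x',u)-f(x',0)|\ge ug/2$ for $|x'-x|\le g/2$, so $g^3u^2\le C/n$. In any case $g\le2u+Cr$, and Taylor's formula gives the claim.

Up to a factor 2 in the radius, the masses of the balls centred at $(x,t)$ do not depend on $u$. Yet, for $t=n^{-1/5}$, the minimax risk along the segment at height $t$ goes from order $n^{-2/5}$ to order $n^{-4/5}$ as $u$ goes from $0$ to $t/2$. In between, the hardest perturbations have width $r$, much larger than both $t$ and the usual bandwidth.
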